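\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp bounds on the dimension of stationary mean-field autocorrelations\\ in structured random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aljadeff, Renfrew, Vegu\'e and Sharpee proposed that the single neuron autocorrelations of a random network with gain profile $g$ lie in a subspace with one dimension per unstable mode of $g^2$. We determine how much low dimensionality can be guaranteed. Our results concern nonnegative, decaying solutions of the stationary mean-field equation for $\tanh$ units. For every bounded measurable $g$, each neuron's autocorrelation is a mixture of centered Gaussians in the time lag, so its power spectrum has no peak at nonzero frequency. We then consider the best $n$ dimensional subspace for the vector of firing rate autocorrelations, measuring squared errors relative to the squared norm at zero lag. Over all lags and all bounded profiles, with no common bound on the gain, the worst error is asymptotic to $1/(\pi^2n)$. For lags up to $T\ge1$ it is $n^{-1}\exp[-\Theta(n/(\sqrt n+\log T))]$, up to constant factors. The upper bounds hold for any number of unstable modes. The lower bounds hold for networks with one unstable mode, whose eigenvalue may be any number above 1, and no other nonzero eigenvalue.
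\end{abstract}

\maketitle

\section{Introduction}

Neurons in one circuit differ in how strongly and how slowly they fluctuate. Random recurrent networks \cite{SCS} offer a way to ask how much of this diversity can come from connectivity. In the structured version of the model \cite{ASS,ARVS}, neuron $i$ has a position $z_i=i/N$ and
\begin{equation}
\dot x_i=-x_i+\sum_{j=1}^N g(z_i,z_j)J^0_{ij}\,\phi(x_j),\qquad \phi=\tanh,
\end{equation}
where the $J^0_{ij}$ are independent, with mean 0 and variance $1/N$. For large $N$ the structure enters through the operator
\begin{equation}
(Gv)(z)=\int_0^1g^2(z,z')v(z')\,dz'.
\end{equation}

Aljadeff, Renfrew, Vegu\'e and Sharpee \cite{ARVS}, extending \cite{ASS}, call an eigenvector of $G$ active if its eigenvalue has real part above 1. They argue that as $N\to\infty$ the vector of single neuron autocorrelations lies, at every lag, in the span of the $K^\star$ active modes. They treat the ``leak'' out of this span as a finite size effect.

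Here we show that a leak remains in the mean-field equation itself, and we find its worst-case size for the best subspace of each dimension. This size turns out to be essentially the same whether $K^\star$ is unrestricted or equal to 1.

Let $g$ be bounded and measurable, and put $b=\sup g^2$. For centered jointly Gaussian $X,Y$ with variance $q$ and covariance $c$, let $F(c,q)=\langle\phi(X)\phi(Y)\rangle$. The stationary mean-field equation \cite{SCS,ASS,ARVS} for the autocorrelations $\Delta$ of $x$ and $C$ of $\phi(x)$ is
\begin{equation}
\Delta=\K GC,\qquad C(z,\tau)=F\big(\Delta(z,\tau),q(z)\big).\label{mf}
\end{equation}
Here $q(z)=\Delta(z,0)$ and $\K$ is convolution in $\tau$ with $\frac12e^{-|\tau|}$, so that $-\Delta''+\Delta=GC$.

A \emph{decaying state} is a nonzero measurable solution of Eq.~(\ref{mf}), even in $\tau$, such that for every $z$
\begin{equation}
0\le\Delta(z,\tau)\le q(z),\qquad\lim_{\tau\to\infty}\Delta(z,\tau)=0.\label{state}
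\end{equation}
The chaotic solution of \cite{SCS} is of this kind. The sign condition is natural: since $F\ge0$ for $c\ge0$, the time dependent mean-field equations keep covariances nonnegative when started from centered Gaussian data independent of $J^0$. All our theorems are about decaying states. We do not study convergence to them, or corrections at finite $N$.

For $\Lambda>1$, a \emph{one-mode network} is a block profile $g$ for which $\Lambda$ is a simple eigenvalue of $G$ and its only nonzero eigenvalue. Such a network has $K^\star=1$. Our first result identifies the shapes that an autocorrelation can take.

\begin{theorem}\label{t1}
In every decaying state, for every $z$, there are finite nonnegative measures $\mu_z,\nu_z$ on $(0,\infty)$ with
\begin{equation}
\begin{split}
\Delta(z,\tau)&=\int e^{-s\tau^2}\mu_z(ds),\\
C(z,\tau)&=\int e^{-s\tau^2}\nu_z(ds).
\end{split}\label{mix}
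\end{equation}
Conversely, fix $\Lambda>1$ and a probability measure $\nu$ on $(0,\infty)$. Then $\int e^{-s\tau^2}\nu(ds)$ is a uniform limit of functions $C(z,A\tau)/C(z,0)$ from decaying states of one-mode networks, where the time unit $A>0$ varies with the network.
\end{theorem}

Regard $C(\tau)=C(\cdot,\tau)$ as a vector in $L^2(0,1)$. The smallest leak achievable with $n$ dimensions on lags up to $T$ is
\begin{equation}
\ell_n(T)=\inf_{\dim U\le n}\ \sup_{0\le\tau\le T}\frac{\dist(C(\tau),U)^2}{\|C(0)\|^2}.
\end{equation}
We allow $T=\infty$. The prediction of \cite{ARVS} implies $\ell_{K^\star}(\infty)=0$. Let $E_n(T)$ be the supremum of $\ell_n(T)$ over all decaying states of all bounded profiles. Let $E_n^\Lambda(T)$ be the supremum over those of one-mode networks with eigenvalue $\Lambda$. Neither supremum imposes a common bound on $g$.

\begin{theorem}\label{t2}
For every $\Lambda>1$ and $n\ge2$,
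\begin{equation}
\frac1{\pi^2(n+\frac12)}\le E_n^\Lambda(\infty)\le E_n(\infty)\le\frac1{\pi^2(n-1)}.
\end{equation}
\end{theorem}

Thus 12 dimensions keep the leak below $1\%$ in every decaying state, whereas 9 can fail to do so when $K^\star=1$. On a finite range of lags the leak falls much faster.

\begin{theorem}\label{t3}
For $n\ge1$ and $1\le T<\infty$ put $\chi=n/(\sqrt n+\log T)$. There are absolute constants $A_0,a_0>0$, and for each $\Lambda>1$ a constant $A_\Lambda$, such that
\begin{equation}
\frac{e^{-A_\Lambda\chi}}{A_\Lambda n}\le E_n^\Lambda(T)\le E_n(T)\le\frac{A_0e^{-a_0\chi}}{n}.
\end{equation}
\end{theorem}

In particular, for small $\eta$ and $\log T\le\eta^{-1/2}$, the dimension needed to guarantee a leak below $\eta$ is of order $\log(1/\eta)\log(T/\eta)$.

Besides \cite{ASS,ARVS}, mean-field equations for several populations were developed in \cite{KS}. For one population, monotone decay follows from the conserved energy of \cite{SCS}, and the high frequency tail of the spectrum was recently studied in \cite{YSK}. No such energy is available for a general asymmetric $g$. Zenari et al.\ \cite{Zen} observe that heterogeneous degrees with uncorrelated weights, a rank one profile, give all neurons the same normalized $\Delta$. The dimension computed in \cite{CAL,CMML} is that of the activity itself, which is extensive and is a different quantity. We are not aware of earlier versions of Theorems \ref{t1}--\ref{t3}. The classical tools used in the proofs are credited where they appear.

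Section \ref{shape} derives Eq.~(\ref{mix}), and Section \ref{upper} gives the upper bounds. Sections \ref{chain} and \ref{sat} construct the examples.

\section{Derivation of the shape of the autocorrelations}\label{shape}

We will use Mehler's expansion and Gaussian integration by parts:
\begin{equation}
\begin{split}
F(c,q)&=\sum_{k\ \rm odd}\frac{\langle\phi^{(k)}(X)\rangle^2}{k!}\,c^k,\\
\partial_c^kF(c,q)&=\langle\phi^{(k)}(X)\phi^{(k)}(Y)\rangle.
\end{split}\label{mehler}
\end{equation}
They give $0\le\partial_c^kF\le\|\phi^{(k)}\|_\infty^2$ for $0\le c\le q$. In particular, $F$ is increasing and convex in $c$ on this interval, with slope at most 1.

Fix a decaying state. Positions with $q(z)=0$ contribute nothing to Eq.~(\ref{mf}), and we discard them. By repeated differentiation of Eq.~(\ref{mf}), $\Delta$ is smooth in $\tau$ and each derivative is bounded uniformly in $(z,\tau)$. Also $GC(\tau)\le b\int C(z,\tau)dz\to0$ by dominated convergence, so $\Delta\to0$ uniformly in $z$. Define
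\begin{equation}
V(z,\tau)=\partial_cF\big(\Delta(z,\tau),q(z)\big)\in[0,1].
\end{equation}

\subsection{A maximum principle}

We first show that the linearized equation is subcritical at long lags, however many modes are active.

\begin{lemma}\label{sub}
There are a bounded function $\psi(z)\ge1$ and numbers $\theta\in(0,1)$ and $R>0$ such that $G[V(\cdot,\tau)\psi]\le\theta\psi$ for $\tau\ge R$.
\end{lemma}

\pf Let $a(z)=\partial_cF(0,q(z))$ and $Bv=G(av)$. The operator $B$ is compact on $L^2$ and preserves nonnegativity. Suppose its spectral radius $r$ is at least 1. The Krein--Rutman theorem \cite{KR} gives a nonzero $w\ge0$ with $B^*w=rw$. Convexity gives $C\ge a\Delta$, so $y(\tau)=\int w(z)\Delta(z,\tau)dz$ satisfies $y''\le(1-r)y\le0$. A nonnegative concave function on $\mathbb R$ is constant. This contradicts $y(0)>0$ and $y(\infty)=0$.

Hence $r<1$. Choose $\theta_0\in(r,1)$ and put $\psi=\sum_{m\ge0}\theta_0^{-m}B^m1$. The series converges uniformly because $\sup|Bv|\le b\|v\|$, and $B\psi\le\theta_0\psi$. Since $V\to a$ uniformly, any $\theta\in(\theta_0,1)$ works for large $R$.\epf

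The next lemma adapts the maximum principle for small domains of \cite{BN}. Write $w^-=\max(-w,0)$.

\begin{lemma}\label{mp}
There is $\delta>0$ with the following property. Let $\lambda\ge0$. Let $w(z,\tau)$ be bounded and measurable, continuous in $\tau\ge\lambda$ and $C^2$ in $\tau>\lambda$, with $w(z,\lambda)=0$. Suppose that
\begin{equation}
-w''+w\ge-G(Vw^-)\quad\text{wherever }w<0.\label{super}
\end{equation}
If the set $\{(z,\tau):\lambda<\tau\le R,\ w<0\}$ has measure at most $\delta$, then $w\ge0$.
\end{lemma}

\pf Put $m=\sup w^-/\psi$ and
\[
h(z,\tau)=\tfrac12\int_\lambda^\infty e^{-|\tau-\sigma|}G(Vw^-)(z,\sigma)\,d\sigma\ge0.
\]
Then $-h''+h=G(Vw^-)$. Wherever $w+h<0$ we have $w<0$, and hence $(w+h)''\le w+h<0$. A bounded function on $[\lambda,\infty)$ that is nonnegative at $\lambda$, and concave wherever it is negative, is nonnegative. Thus $w^-\le h$.

Splitting the integral at $R$ and using Lemma \ref{sub} gives
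\[
h\le m\psi\,\big(\theta+\tfrac12b\delta\sup\psi\big).
\]
Choose $\delta$ so that the bracket is below 1. Then $m=0$.\epf

\subsection{Monotonicity}

We use the method of moving planes \cite{GNN,BN}; see \cite{BS} for finite cooperative systems. For $\lambda>0$ and $\tau\ge\lambda$ let
\[
w_\lambda(z,\tau)=\Delta(z,2\lambda-\tau)-\Delta(z,\tau).
\]
Convexity of $F$ gives $-w_\lambda''+w_\lambda\ge G(Vw_\lambda)$, which implies Eq.~(\ref{super}). By Lemma \ref{mp}, $w_\lambda\ge0$ for $\lambda\ge R$. Let $\lambda_0\ge0$ be the smallest number such that $w_\lambda\ge0$ for all $\lambda>\lambda_0$.

Suppose $\lambda_0>0$. Then $w_{\lambda_0}\ge0$ and $-w_{\lambda_0}''+w_{\lambda_0}\ge0$. By the strong maximum principle in one variable, for each $z$ the function $w_{\lambda_0}(z,\cdot)$ is either positive on $(\lambda_0,\infty)$ or identically zero. In the second case $\Delta(z,\cdot)$ is symmetric about both 0 and $\lambda_0$. It is then periodic, which contradicts Eq.~(\ref{state}) and $q(z)>0$.

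So $w_{\lambda_0}$ is positive. By dominated convergence, the measure of $\{w_\lambda<0,\ \tau\le R\}$ tends to 0 as $\lambda\uparrow\lambda_0$. Lemma \ref{mp} now contradicts the choice of $\lambda_0$.

Therefore $\lambda_0=0$, and $p=-\Delta'$ is nonnegative for $\tau>0$. It solves
\begin{equation}
-p''+p=G(Vp),\qquad p(z,0)=0.\label{p}
\end{equation}
Since $p(z,\cdot)$ is not identically zero, the strong maximum principle gives $p>0$ for all $z$ and all $\tau>0$.

\subsection{Gaussian mixtures}

Let $\D=-\tau^{-1}\partial_\tau$, which is minus the derivative with respect to $\tau^2/2$. By Bernstein's theorem \cite{Widder}, a continuous function on $[0,\infty)$ that tends to 0 at infinity has the form (\ref{mix}) if its images under $\D^k$, $k\ge0$, exist and are nonnegative on $(0,\infty)$. We show by induction that $\D^k\Delta\ge0$. The cases $k=0,1$ are known.

The operator $\D$ raises the dimension of the radial Laplacian by two, as is familiar from the theory of radial positive definite functions \cite{Sch,Math}:
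\[
\D\Big(\partial_\tau^2+\frac{2k}\tau\partial_\tau\Big)=\Big(\partial_\tau^2+\frac{2k+2}\tau\partial_\tau\Big)\D.
\]
By Fa\`a di Bruno's formula,
\begin{equation}
\D^kC=V\D^k\Delta+Q_k,\label{faa}
\end{equation}
where $Q_k$ is a polynomial with nonnegative coefficients in $\partial_c^2F,\dots,\partial_c^kF$ and $\D\Delta,\dots,\D^{k-1}\Delta$. The induction hypothesis gives $Q_k\ge0$. Applying $\D^k$ to $-\Delta''+\Delta=GC$, we find that $y=\tau^k\D^k\Delta$ satisfies
\begin{equation}
-y''+y+\frac{k(k-1)}{\tau^2}\,y\ge G(Vy).\label{y}
\end{equation}
Since $\Delta$ is even with bounded derivatives, $y$ is bounded and $y(z,0)=0$.

The operator in Eq.~(\ref{y}) differs from the one in Eq.~(\ref{p}) only by a repulsive potential, so $p$ can serve as a barrier. For $k\ge2$ and $t\ge0$, the function $w_t=y+tp$ obeys
\begin{equation}
-w_t''+w_t+\frac{k(k-1)}{\tau^2}w_t\ge G(Vw_t)+\frac{k(k-1)}{\tau^2}\,tp.\label{wt}
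\end{equation}
This implies Eq.~(\ref{super}). Because $p>0$, the measure of $\{w_t<0,\ \tau\le R\}$ tends to 0 as $t\to\infty$. Hence $w_t\ge0$ for large $t$, by Lemma \ref{mp}.

Let $t_0$ be the least $t\ge0$ with $w_t\ge0$, and suppose $t_0>0$. At a zero of $w_{t_0}$ with $\tau>0$, the left side of Eq.~(\ref{wt}) would be nonpositive and the right side positive. So $w_{t_0}>0$ for $\tau>0$. Dominated convergence and Lemma \ref{mp} then give $w_t\ge0$ for some $t<t_0$, a contradiction.

Thus $y\ge0$, which completes the induction. Equation (\ref{faa}) gives $\D^kC\ge0$ as well, and Eq.~(\ref{mix}) follows.

\section{Dimension above the critical point}\label{upper}

\subsection{All lags}

We prove the upper bound of Theorem \ref{t2} by comparison with step functions. Draw $z$ with density $C(z,0)^2/\|C(0)\|^2$. Then draw $r>0$ with
\[
\Pr(r>\tau\mid z)=C(z,\tau)/C(z,0).
\]
By Section \ref{shape} this defines a law without atoms. The linear map that sends a random variable $Y$ to the function $C(z,0)\langle Y\mid z\rangle/\|C(0)\|$ is a contraction in $L^2$. It sends $1_{r>\tau}$ to $C(\tau)/\|C(0)\|$.

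A monotone change of variable makes $r$ uniform on $[0,1]$. It therefore suffices to approximate all the functions $1_{[0,t)}$ in $L^2(0,1)$. This family is the Wiener spiral, a classical example in the theory of widths \cite{Ism,Pinkus}.

The functions $e^{i\pi k\vartheta}$ with $k\equiv n\pmod2$ form an orthonormal basis of $L^2(0,1)$. For $k\ne0$ the coefficient of $1_{[0,t)}$ is $(1-e^{-i\pi kt})/(i\pi k)$. Take the $n-1$ basis functions with $|k|\le n-2$, together with the single function $\sum_{|k|\ge n}e^{i\pi k\vartheta}/(i\pi k)$, summed over the same parity. Their span is closed under conjugation, so it defines a real space of dimension $n$. For every $t$ the squared error is at most
\[
\frac2{\pi^2}\sum_{j\ge0}\frac1{(n+2j)^2}\le\frac1{\pi^2(n-1)}.
\]

\subsection{A finite range of lags}

We now prove the upper bound of Theorem \ref{t3}. In this subsection $\lesssim$ hides absolute constants. Let
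\begin{equation}
f(u)=\exp(-e^u),\qquad Y(u)=C(e^{u/2})/\|C(0)\|.\label{f}
\end{equation}
By Eq.~(\ref{mix}), each component of $Y$ is a mixture of translates of $f$.

For real $v$ and complex $|w|\le1$ we have $|f'(v+w)|\le e^{v+1}\exp(-e^{v-1}\cos1)$. Hence
\[
\beta(v):=\sup_{|w|\le1}|f(v+w)-f(v)|\lesssim e^{-|v|}.
\]
For integer $j$ put
\[
m_j(z)=\frac1{\|C(0)\|}\int\beta(j+\log s)\,\nu_z(ds).
\]
These functions are nonnegative and $\sum_jm_j(z)\lesssim C(z,0)/\|C(0)\|$. Therefore $\sum_j\|m_j\|^2\le A$ for an absolute constant $A$.

By Cauchy's estimate, the Taylor coefficients of $Y$ at $j$ of order at least 1 are bounded pointwise by $m_j$. The Taylor polynomial of degree $d$ thus has error at most $2^{-d}\|m_j\|$ on $|u-j|\le\frac12$. To make the squared error at most $\eta$ on this interval, it suffices to include $2+\log_4(1+\|m_j\|^2/\eta)$ vectors in $U$.

Cover $[-\sqrt n,2\log T]$ by $L=\lceil\sqrt n+2\log T\rceil+2$ such intervals, and also include $C(0)$ in $U$. By Jensen's inequality,
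\[
\dim U\le1+2L+L\log_4\Big(1+\frac A{L\eta}\Big).
\]
Note that $n/L\ge\chi/4$. If $n\ge8L$, we obtain $\dim U\le n$ by choosing
\[
\eta=\frac A{L(2^{n/L}-1)}\lesssim\frac{e^{-\chi/8}}n.
\]

It remains to treat $u<-\sqrt n$. Appendix \ref{short} proves that
\begin{equation}
0\le C(z,0)-C(z,\tau)\lesssim|\tau|\,C(z,0),\label{speed}
\end{equation}
with a constant independent of $g$. The squared error for these $u$ is therefore $\lesssim e^{-\sqrt n}\lesssim n^{-1}e^{-\chi/2}$.

Finally, if $n<8L$ then $\chi<32$. The bound then follows from the previous subsection, or from $\ell_1\le1$ when $n=1$.

\section{An example where $g$ is feedforward}\label{chain}

\subsection{One recurrent population}

Fix $\Lambda>1$. In this section and the next, implied constants may depend on $\Lambda$. For a block profile with population fractions $\alpha_c$, the operator $G$ reduces to the matrix $M_{cd}=\alpha_dg_{cd}^2$. We may prescribe $M\ge0$ and the fractions $\alpha_c>0$ independently. Take $M_{00}=\Lambda$, and let every other nonzero entry lie strictly below the diagonal. The result is a one-mode network.

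Population 0 carries the solution of \cite{SCS}, whose construction we recall. Put
\[
P(c)=c^2-2\Lambda\int_0^cF(c',q)\,dc'.
\]
The ratio $P(q)/q^2$ tends to $1-\Lambda$ as $q\to0$ and to 1 as $q\to\infty$. Choose $q=q_*$ at which it vanishes. By Eq.~(\ref{mehler}), $P(c)/c^2$ has negative derivative on $(0,q_*]$. So $P$ is positive on $(0,q_*)$, with a simple zero at $q_*$ and a double zero at 0.

The solution of $\Delta_*''=P'(\Delta_*)/2$ with $\Delta_*(0)=q_*$ and $\Delta_*'(0)=0$ satisfies $(\Delta_*')^2=P(\Delta_*)$. It therefore decreases to 0 exponentially, and $\Delta_*=\Lambda\K C_*$ with $C_*=F(\Delta_*,q_*)$.

Equation (\ref{mf}) now determines the other populations one after another. Both $\K$ and $F$ preserve even, nonnegative functions that decrease to 0, so we obtain a decaying state.

Let $\mathcal A$ be the uniform closure of the set of all functions $C_c(\tau)/C_c(0)$, with $c\ne0$ and $C_c(0)>0$, that arise in this way.

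\begin{lemma}\label{join}
Let $\rho=(\rho_1,\dots,\rho_m)$ with each $\rho_j\in\mathcal A$. Then
\[
E_n^\Lambda(T)\ge\frac1m\ \inf_{\dim U\le n}\ \sup_{0\le\tau\le T}\dist(\rho(\tau),U)^2,
\]
where $U\subset\mathbb R^m$ and the distance is Euclidean.
\end{lemma}

\pf The right side is continuous under uniform limits, so we may assume that each $\rho_j$ belongs to an actual population. Join the $m$ networks at population 0. Give the $j$th chosen population a fraction proportional to $C_j(0)^{-2}$, and let the total fraction of all other populations tend to 0.

The coordinates of $C(\tau)/\|C(0)\|$ along the normalized indicators of the chosen populations then tend uniformly to $\rho(\tau)/\sqrt m$. Orthogonal projection on these coordinates increases neither distances nor dimensions.\epf

\subsection{A chain of weakly driven populations}

Feedforward chains are a known source of long time scales \cite{GHS,Gold}. We use them to produce Gaussians.

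For $0\le c\le q\le1$ we have $(1-q)^2c\le F(c,q)\le c$, so a population with very weak inputs is linear to any desired relative accuracy. Consequently, take any nonzero, nonnegative linear combination of $C_*$ and members of $\mathcal A$, apply $\K$, and normalize. The result is in $\mathcal A$. In particular $\mathcal A$ contains
\[
\gamma_m=\K^m\Delta_*/(\K^m\Delta_*)(0),\qquad m\ge1,
\]
and all convex combinations of these functions.

For real $a\ge1$ we claim that
\begin{equation}
\sup_\tau\big|\gamma_{\lceil a\rceil}(\tau)-e^{-\tau^2/4a}\big|\lesssim1/a.\label{gauss}
\end{equation}
It suffices to consider $m=\lceil a\rceil\ge2$. The Fourier transform $S$ of $\Delta_*$ has $S(0)>0$ and $|S(\omega)-S(0)|\lesssim\omega^2$. Each of the nonnegative functions
\[
\frac{\omega^2}{(1+\omega^2)^m},\quad\frac1{(1+\omega^2)^m}-e^{-m\omega^2},\quad e^{-a\omega^2}-e^{-m\omega^2}
\]
has integral $O(a^{-3/2})$. This follows from $\int(1+\omega^2)^{-m}d\omega=\sqrt\pi\,\Gamma(m-\frac12)/\Gamma(m)$. Hence $S(\omega)(1+\omega^2)^{-m}$ is within $O(a^{-3/2})$ in $L^1$ of $S(0)e^{-a\omega^2}$, whose integral is $S(0)\sqrt{\pi/a}$. Fourier inversion gives Eq.~(\ref{gauss}).

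The converse part of Theorem \ref{t1} follows. Approximate the given mixture uniformly by a finite one, with exponents $s_i$. Apply Eq.~(\ref{gauss}) with $a_i=A^2/4s_i$, and let $A\to\infty$.

\subsection{The lower bound for all lags}

Take $m$ chains with $a_j=A^{2j}$, and sample them at the lags $\tau_i^2=A^{2i-1}$, where $1\le i,j\le m$. As $A\to\infty$, the matrix $\rho_j(\tau_i)$ tends to the triangular matrix $1_{j\ge i}$, whose singular values are
\[
\sigma_k=\Big[2\sin\frac{(2k-1)\pi}{4m+2}\Big]^{-1}.
\]
In Lemma \ref{join}, bound the supremum from below by the average over the $\tau_i$, as in \cite{Ism}. The Eckart--Young theorem gives $E_n^\Lambda(\infty)\ge m^{-2}\sum_{k>n}\sigma_k^2$. Letting $m\to\infty$ and using Fatou's lemma,
\[
E_n^\Lambda(\infty)\ge\sum_{k>n}\frac1{\pi^2(k-\frac12)^2}\ge\frac1{\pi^2(n+\frac12)}.
\]
This completes the proof of Theorem \ref{t2}.

\subsection{The lower bound for a long range of lags}\label{long}

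When $T$ is finite the time scales cannot be separated at will. We use Fourier analysis in the logarithm of the lag, as is done for the Laplace transform \cite{MP}. Write $\hat k(\xi)=\int k(u)e^{-i\xi u}du$.

\begin{lemma}\label{trans}
Let $k\in L^2(\mathbb R)$ be real, let $v_j=v_0+jh$ with $h>0$, and put $\mathbf k(u)=(k(u-v_j))_{j=1}^{2n}$. If $U\subset\mathbb R^{2n}$ has dimension at most $n$, then
\[
\int\dist(\mathbf k(u),U)^2du\ge\frac nh\inf_{|\xi|\le\pi/h}|\hat k(\xi)|^2.
\]
\end{lemma}

\pf For a unit vector $w\in\mathbb R^{2n}$, Plancherel's theorem gives
\[
\int|w\cdot\mathbf k|^2du=\frac1{2\pi}\int|\hat k(\xi)|^2\Big|\sum_jw_je^{-ijh\xi}\Big|^2d\xi.
\]
The last factor has integral $2\pi/h$ over $|\xi|\le\pi/h$. Sum over $n$ orthonormal vectors $w\perp U$.\epf

Suppose that $\log T\ge A\sqrt n$, where $A$ is a large constant depending on $\Lambda$. Put
\[
L=\tfrac13\log T,\qquad h=\frac L{2n},\qquad v_j=3L+jh,
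\]
for $1\le j\le2n$, and let $u=\log\tau^2$. By Eq.~(\ref{gauss}), $\mathcal A$ contains functions $\rho_j=f(u-v_j)+O(e^{-3L})$, with $f$ as in Eq.~(\ref{f}). Let $\eta>E_n^\Lambda(T)$. Lemma \ref{join} supplies $U$ with $\dist(\rho,U)^2\le2n\eta$ for all $u\le6L$.

Take $k(u)=f(u)-f(u+h)$. For $L\le u\le5L$, both $u$ and $u+h$ are below $6L$, so
\[
\dist(\mathbf k(u),U)^2\lesssim n(\eta+e^{-6L}).
\]
Since $0\le k(u)\le\min(e^{-u},e^{u+h})$, the integral of $|\mathbf k|^2$ outside $[L,5L]$ is $O(ne^{-2L})$.

On the other hand, $\widehat{f'}(\xi)=-\Gamma(1-i\xi)$. For $|\xi|\le\pi/h$ this gives
\[
|\hat k(\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}\,\frac{4\sin^2(h\xi/2)}{\xi^2}\ge\frac{4h^2}{\pi^2}e^{-\pi^2/h}.
\]
Lemma \ref{trans} now yields
\[
Le^{-2\pi^2n/L}\lesssim nL\eta+ne^{-2L}.
\]
Because $n\le9L^2/A^2$ and $L\ge A/3$, the last term can be absorbed on the left when $A$ is large. Hence
\begin{equation}
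E_n^\Lambda(T)\gtrsim n^{-1}e^{-6\pi^2n/\log T}\ge n^{-1}e^{-12\pi^2\chi}.
\end{equation}
This is the lower bound of Theorem \ref{t3} for $\log T\ge A\sqrt n$.

\section{An example with saturated neurons}\label{sat}

\subsection{The lower bound for a short range of lags}

In the remaining case $\chi\ge\sqrt n/(1+A)$. Since $E_n^\Lambda(T)$ is nondecreasing in $T$, it suffices to prove
\begin{equation}
E_n^\Lambda(1)\ge e^{-O(\sqrt n)}.\label{root}
\end{equation}

We connect $2n$ populations directly to population 0. Their variances $q_j$ can be chosen freely, and their normalized rate autocorrelations are
\[
\rho_j(\tau)=\frac{F(q_j(1-t^2/2),q_j)}{F(q_j,q_j)},\qquad1-\frac{t^2}2=\frac{\Delta_*(\tau)}{q_*}.
\]
As $\tau$ runs over $[0,1]$, $t$ runs over an interval $[0,t_0]$ with $t_0>0$.

Appendix \ref{high} constructs a function $\Psi$ such that, for $q\ge1$ and $0<t\le1$,
\begin{equation}
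\begin{split}
&F(q,q)-F(q(1-t^2/2),q)\\
&\qquad=\frac{\Psi(t\sqrt q)}{\sqrt{2\pi q}}\big[1+O(t^2+q^{-1})\big].
\end{split}\label{asym}
\end{equation}
It also shows that $k(u)=e^{-3u/2}\Psi(e^u)$ satisfies
\begin{equation}
|k(u)|\lesssim e^{-|u|/2},\qquad|\hat k(\xi)|\gtrsim e^{-\pi|\xi|}.\label{kb}
\end{equation}

Let $L=A'\sqrt n$, where $A'$ is a large constant with $e^{-A'}\le t_0$. Put
\[
h=\frac L{2n},\quad v_j=-3L+jh,\quad q_j=e^{-2v_j},\quad t=e^u.
\]
For $-4L\le u\le-L$, Eq.~(\ref{asym}) gives
\[
k(u-v_j)=e^{-3u/2}d_j[\rho_j(0)-\rho_j(\tau)]+O(e^{-2L}),
\]
where $d_j=\sqrt{2\pi}\,e^{v_j/2}F(q_j,q_j)\le\sqrt{2\pi}$.

Suppose that $\dim U\le n$ and $\dist(\rho(\tau),U)^2\le2n\eta$ for $0\le\tau\le1$. Let $U'=\operatorname{diag}(d_j)U$. For $u\in[-4L,-L]$,
\[
\dist(\mathbf k(u),U')^2\lesssim n(e^{12L}\eta+e^{-4L}).
\]
Outside this interval $|u-v_j|\ge L$, so the integral of $|\mathbf k|^2$ there is $O(ne^{-L})$. Lemma \ref{trans} and Eq.~(\ref{kb}) give
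\begin{equation}
\frac nLe^{-4\pi^2n/L}\lesssim Le^{12L}\eta+e^{-L}.\label{final}
\end{equation}
For $A'\ge9$ the left side is at least $L^{-1}e^{-L/2}$. Taking $A'$ large enough forces $\eta\ge e^{-13L}$. By Lemma \ref{join} this proves Eq.~(\ref{root}) and completes the proof of Theorem \ref{t3}.

\subsection{A fixed smooth profile}

The examples above use gains that grow with $n$. Exact confinement fails without this feature. Let $g(z,z')=g_1(z)$, where $g_1$ is continuous, positive and nonconstant on $[0,1]$, with $\int g_1^2>1$. An example is $g_1=1+z$. Then $G$ has rank one and $K^\star=1$.

Equation (\ref{mf}) forces $\Delta(z,\tau)=g_1^2(z)d(\tau)$. The construction of $\Delta_*$ gives a decaying state if $\Lambda F(c,q)$ is replaced by $\int F(g_1^2c,g_1^2q)dz$. We claim that this state has $\ell_n(1)>0$ for every $n$.

Otherwise any $n+1$ of the vectors $C(\tau)$, $0\le\tau\le1$, would be linearly dependent. All determinants $\det[F(q_ir_j,q_i)]$ of order $n+1$ would then vanish, for $q_i$ in some interval and $r_j$ in some interval $[r_0,1]$ with $r_0<1$. The entries are real analytic in $q_i>0$, because $\tanh$ is bounded and holomorphic in a double sector around the real axis. So the determinants would vanish for all $q_i>0$. The argument leading to Eq.~(\ref{final}) would then apply with $\eta=0$, which is impossible.

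\section{Discussion and conclusions}

Theorems \ref{t2} and \ref{t3} support the qualitative message of \cite{ARVS}: in decaying states the autocorrelations are approximately low dimensional. This follows from the restricted shapes that a single autocorrelation can take. It needs neither smoothness of $g$ nor a small $K^\star$. Knowing that $K^\star=1$, with $\Lambda$ as close to 1 as one likes, does not improve the guaranteed rate.

The ring and torus networks simulated in \cite{ARVS} are special, because $\int g^2(z,z')dz'$ does not depend on $z$. Any such supercritical network has the uniform decaying state $\Delta(z,\tau)=\Delta_*(\tau)$. This state is exactly one dimensional, however many modes are active, which is consistent with the vanishing leak reported there.

Theorem \ref{t1} also gives tests of the model that require no knowledge of $g$. The power spectrum of a neuron with $q(z)>0$ is again a Gaussian mixture, so it decreases strictly with frequency. This holds even if $G$ has complex active eigenvalues. By Jensen's inequality, every normalized autocorrelation obeys $\rho(2\tau)\ge\rho(\tau)^4$. A resonance therefore requires a state outside our class, or a further ingredient such as adaptation \cite{MGS}.

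We have not determined the worst-case leak under a common bound on $g$, or the sharp constants in the exponent of Theorem \ref{t3}. We also do not know whether the sign condition in Eq.~(\ref{state}) is automatic for covariances that solve Eq.~(\ref{mf}) and decay.

\appendix

\section{A universal bound at short lags}\label{short}

We prove Eq.~(\ref{speed}). Let $0\le r<1$. Bound the Gaussian density in Eq.~(\ref{mehler}) by its maximum and use $\int\phi'=2$. This gives $\partial_rF(qr,q)\le2/(\pi\sqrt{1-r^2})$. We also have $\partial_rF(qr,q)\le q$. Since $\frac2\pi\arccos r\le\sqrt{1-r}$,
\[
F(q,q)-F(qr,q)\le\min(q,1)\sqrt{1-r}.
\]
Because $\tanh$ is increasing and concave on $[0,\infty)$, we have $F(q,q)\ge\min(q,1)/\kappa$, where $\kappa=1/F(1,1)\ge1$. Hence
\begin{equation}
1-\frac{C(z,\tau)}{C(z,0)}\le\kappa\sqrt{1-\frac{\Delta(z,\tau)}{q(z)}}.\label{holder}
\end{equation}
Put $H=GC(0)$. Since $\Delta''\ge-H$ and $\Delta'(z,0)=0$,
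\begin{equation}
q-\Delta(\tau)\le H\tau^2/2.\label{curv}
\end{equation}

Suppose that $H\le Aq+\epsilon$ for all $z$, with $A\ge1$ and $\epsilon\ge0$. Let $\tau_0=1/(2\kappa\sqrt A)$. For $|\tau|\le\tau_0$ we have
\[
C(z,\tau)\ge\tfrac12C(z,0)-\epsilon/A.
\]
Indeed, where $q\ge\epsilon/A$ we have $H\le2Aq$, and this follows from Eqs.~(\ref{holder}) and (\ref{curv}). Elsewhere the right side is negative, since $C(z,0)\le q$.

Now $q=\int_0^\infty e^{-\tau}GC(\tau)d\tau\ge\frac{\tau_0}2(\frac12H-b\epsilon/A)$. We have shown that
\[
H\le Aq+\epsilon\quad\Longrightarrow\quad H\le8\kappa\sqrt A\,q+\frac{2b}A\,\epsilon.
\]

Start from $\epsilon=b$ and iterate this implication with $A=\max(64\kappa^2,4b)$ held fixed. Each step at least halves $\epsilon$, so $H\le Aq$. Next iterate with $\epsilon=0$, replacing $A$ by $8\kappa\sqrt A$ at each step. In the limit $H\le64\kappa^2q$. Equations (\ref{holder}) and (\ref{curv}) then give Eq.~(\ref{speed}) with the constant $6\kappa^2$.

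\section{The limit of high gain}\label{high}

We prove Eqs.~(\ref{asym}) and (\ref{kb}). Let $W$ be a standard Gaussian variable and let $\delta_y(s)=\phi(s+y/2)-\phi(s-y/2)$. Define
\begin{align*}
I(y)&=\tfrac12\int\delta_y(s)^2ds=2(y\coth y-1),\\
\Psi(r)&=\langle I(rW)\rangle.
\end{align*}
For $r>0$, $\Psi(r)$ is bounded above and below by constant multiples of $\min(r^2,r)$. This gives the first part of Eq.~(\ref{kb}).

The left side of Eq.~(\ref{asym}) equals $\frac12\langle[\phi(X)-\phi(Y)]^2\rangle$. Here $X-Y$ has the law of $rW$ with $r=t\sqrt q$. It is independent of $(X+Y)/2$, whose density at $s$ is
\[
(2\pi q)^{-1/2}\big[1+O(t^2+s^2/q)\big].
\]
Since $|\delta_y(s)|\lesssim\min(|y|,1)\,e^{-2\max(|s|-|y|/2,\,0)}$, we have $\int s^2\delta_y^2\,ds\lesssim y^2+|y|^3$. Averaged over $y=rW$, this is $\lesssim(1+r^2)\Psi(r)$. Equation (\ref{asym}) follows because $r^2/q=t^2$.

For the Fourier transform put $\sigma=\frac32+i\xi$, so that $\hat k(\xi)=\int_0^\infty\Psi(r)r^{-\sigma-1}dr$. The expansion
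\[
I(y)=\sum_{m\ge1}\frac{4y^2}{y^2+\pi^2m^2}
\]
may be integrated term by term, since $1<\operatorname{Re}\sigma<2$. This yields
\[
\hat k(\xi)=\frac{2\pi^{1-\sigma}\zeta(\sigma)}{\sin(\pi\sigma/2)}\cdot\frac{2^{\sigma/2}\,\Gamma(\frac{\sigma+1}2)}{\sqrt\pi},
\]
where the second factor is $\langle|W|^\sigma\rangle$. The Euler product gives $|\zeta(\sigma)|\ge1/\zeta(3/2)$. Also $|\sin(\pi\sigma/2)|\le e^{\pi|\xi|/2}$. Finally, $\Gamma$ has no zeros, and Stirling's formula gives $|\Gamma(\frac{\sigma+1}2)|\gtrsim e^{-\pi|\xi|/4}$. Together these prove the second part of Eq.~(\ref{kb}).

\end{document}
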